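# ON THE BEST KANTOROVICH CONSTANT, UNIFORM IN THE PARAMETER, FOR NEWTON–CHEBYSHEV-TYPE MULTIPOINT PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the third-order multipoint processes of Ezquerro and Hernández, which depend on a parameter $p\in(0,1]$, for Banach space operators with a Lipschitz derivative. We determine the best bound on the Kantorovich quantity $h=\ell\eta$ that is valid for all $p$ at once. It is a constant $h^*=0.433\ldots$ defined by an explicit recursion; the earlier bound was $0.3266\ldots$. If $h<h^*$ and the domain contains a suitable ball, every process of the family converges. If $h>h^*$, the processes with small $p$ can break down, even for smooth operators in finite dimensions. The same holds for Chebyshev's method. The convergence theorem also admits a center-Lipschitz constant, and contains the semilocal theorem of Argyros and Hilout. In Hilbert space, for $p\ge0.85$, we obtain the optimal bound $h\le1/2$.

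## 1. INTRODUCTION

Let $\mathcal X$, $\mathcal Y$ be Banach spaces, regarded as real, and let $F$ be a Fréchet-differentiable operator from an open convex set $\mathcal D\subseteq\mathcal X$ into $\mathcal Y$. We wish to compute a solution $x^*$ of
$$F(x)=0. \tag{1.1}$$

Nonlinear integral equations, boundary value problems and their discretizations have this form, and are normally solved by iteration. A semilocal theorem guarantees convergence from data at the starting point and a bound on the variation of $F'$.

Ezquerro and Hernández [5] introduced the Newton–Chebyshev-type method (NCTM):
$$
\begin{aligned}
y_n&=x_n-\Gamma_nF(x_n),\qquad \Gamma_n=F'(x_n)^{-1},\\
z_n&=x_n+p(y_n-x_n),\qquad p\in(0,1],\\
x_{n+1}&=x_n-p^{-2}\,\Gamma_n\big((p^2+p-1)F(x_n)+F(z_n)\big).
\end{aligned}
$$
Since $F(x_n)+F'(x_n)(z_n-x_n)=(1-p)F(x_n)$, the last step can be written as
$$x_{n+1}=y_n-\Gamma_nb_n,\qquad b_n=p^{-2}\big(F(z_n)-F(x_n)-F'(x_n)(z_n-x_n)\big). \tag{1.2}$$
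For $p=1$ this is the two-step Newton method with a frozen derivative [10]. When $F$ is twice differentiable, we also allow $p=0$, with $b_n=\frac12F''(x_n)(y_n-x_n)^2$. This is Chebyshev's method.

Let $\eta$ bound $\|\Gamma_0F(x_0)\|$, and let $\ell$ be a Lipschitz constant of $\Gamma_0F'$. Provided that $\mathcal D$ contains a suitable ball, Newton's method converges for $\ell\eta\le1/2$ [8], whereas the analysis of (NCTM) in [5] needs $\ell\eta<0.3266\ldots$. Argyros and Hilout [3] refined that analysis with a center-Lipschitz constant $\ell_0\le\ell$, but their bound is the same when $\ell_0=\ell$. Neither criterion depends on $p$. Related work treats divided-difference versions of (NCTM) [2] and Chebyshev's method under modified Kantorovich assumptions [7]. In [6], Newton's region of accessibility is recovered by changing the method.

Here we leave the method unchanged and find the best bound on $\ell\eta$ that does not depend on $p$. Section 2 proves convergence for $\ell\eta<h^*=0.433\ldots$, as part of a theorem that contains the semilocal result of [3] for all $\ell_0\le\ell$. Section 3 shows that, for $\ell_0=\ell$, neither $h^*$ nor the error bounds can be improved uniformly in $p$. Section 4 gives larger constants for fixed $p$ near $1$.

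We compare (NCTM) with an exact Newton sequence, instead of summing the lengths of its steps. Such comparisons are familiar from the study of rounding errors in Newton's method [9], [11]. Our contribution is a comparison that loses nothing in the worst case, together with the operators that prove this.

## 2. SEMILOCAL CONVERGENCE ANALYSIS FOR (NCTM)

We write $U(x,R)$ and $\overline U(x,R)$ for open and closed balls. Fix $0<\ell_0\le\ell$ and $\alpha,\beta\ge0$. Put
$$u_0=\alpha,\quad a_0=\beta,\quad \nu_0=0,\qquad t_n=u_n+\nu_n,\quad \gamma_n=1-\ell_0t_n .$$
As long as $\gamma_n>0$, define
$$a_n=\frac{\ell a_{n-1}^2}{2(1-\ell_0u_n)}\ \ (n\ge1),\qquad u_{n+1}=u_n+a_n, \tag{2.1}$$
$$e_n=\frac{\ell\nu_n(2a_n+\nu_n)}{2\gamma_n},\quad \delta_n=a_n+\nu_n+e_n,\quad \omega_n=\frac{\ell\delta_n^2}{2\gamma_n},\quad \nu_{n+1}=e_n+\omega_n. \tag{2.2}$$
Recursion (2.1) is the majorizing sequence for Newton's method from [1]. The number $\nu_n$ will bound the distance between the two methods. Our convergence condition is that the sequences are defined for all $n$ and
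$$r:=\sup_nt_n<\frac1{\ell_0},\qquad \lim_{n\to\infty}\nu_n=0. \tag{2.3}$$
In that case $u_n$ increases to a limit $u^*\le r$.

For $\ell_0=\ell=1$, $\alpha=0$, $\beta=h$, we denote the terms by $t_n(h)$, $a_n(h)$, and so on. Call $h\ge0$ *admissible* if $t_n(h)<1$ for all $n$, and set
$$h^*=\sup\{h: h\text{ is admissible}\}.$$

**Lemma 2.1.** *We have $0.433<h^*<0.434$. If $\alpha=0$, $\beta=\eta$ and $h=\ell\eta<h^*$, then (2.3) holds, and*
$$r\le\frac{\eta}{h^*},\qquad u^*-u_n+\nu_n\le\frac2\ell\Big(\frac h{h^*}\Big)^{2^n}. \tag{2.4}$$

**Proof.** Multiplying the terms in (2.1), (2.2) by $\ell$ replaces $(\ell_0,\ell)$ by $(\ell_0/\ell,1)$. All terms are non-decreasing functions of $\ell_0$ and $\beta$, by induction. So the admissible numbers form an interval, and it suffices to prove (2.3), (2.4) for $\ell_0=\ell=1$.

Take an admissible $h'>h$ and put $\theta=h/h'$. By induction, $a_n,\nu_n,\delta_n$ at $h$ are at most $\theta^{2^n}$ times their values at $h'$, while $e_n,\omega_n$ are at most $\theta^{2^{n+1}}$ times theirs. Since $t_n(h')<1$ and $\sum_ja_j(h')\le1$, we get
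$$t_n(h)\le\theta,\qquad \sum_{j\ge n}a_j(h)+\nu_n(h)\le2\theta^{2^n}.$$
Letting $h'\uparrow h^*$ gives (2.3) and (2.4).

To locate $h^*$, we evaluate the first terms. They are rational numbers, shown here rounded to five decimals.

| $n$ | $u_n(0.433)$ | $a_n(0.433)$ | $\nu_n(0.433)$ | $u_n(0.434)$ | $a_n(0.434)$ | $\nu_n(0.434)$ |
|---|---|---|---|---|---|---|
| 1 | 0.43300 | 0.16533 | 0.09374 | 0.43400 | 0.16639 | 0.09418 |
| 2 | 0.59833 | 0.03403 | 0.13783 | 0.60039 | 0.03464 | 0.14002 |
| 3 | 0.63236 | 0.00157 | 0.15026 | 0.63503 | 0.00164 | 0.15933 |
| 4 | 0.63394 | $<10^{-5}$ | 0.14953 | 0.63668 | $<10^{-5}$ | 0.18497 |
| 5 | | | | 0.63668 | $<10^{-5}$ | 0.31714 |

Let $h=0.433$. The $u_n$ are the Newton iterates for $t^2/2-t+h$ starting at $0$. Hence $1-u_n>\sqrt{1-2h}>0.366$, and $a_n$ decreases. If $n\ge4$ and $\nu_n<0.15$, then
$$\gamma_n>0.216,\qquad e_n<0.0521,\qquad \delta_n<0.2022,\qquad \omega_n<0.0947,$$
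so $\nu_{n+1}<0.15$. As $\nu_4<0.15$, this $h$ is admissible.

For $h=0.434$ we have $t_6\ge e_5\ge\nu_5^2/(2\gamma_5)>1$, so this $h$ is not admissible. Both arguments rest on finitely many strict inequalities, which persist for nearby $h$. $\square$

We can now state the main convergence result.

**Theorem 2.2.** *Let $F:\mathcal D\subseteq\mathcal X\to\mathcal Y$ be Fréchet-differentiable on the open convex set $\mathcal D$. Let $p\in[0,1]$, with $F$ twice differentiable if $p=0$. Suppose that $x_0\in\mathcal D$, $0<\ell_0\le\ell$, and, for all $x,y\in\mathcal D$,*
$$\Gamma_0\in\mathcal L(\mathcal Y,\mathcal X),\qquad\|\Gamma_0F(x_0)\|\le\eta, \tag{2.5}$$
$$\|\Gamma_0(F'(x)-F'(x_0))\|\le\ell_0\|x-x_0\|, \tag{2.6}$$
$$\|\Gamma_0(F'(x)-F'(y))\|\le\ell\|x-y\|. \tag{2.7}$$

*(a) Choose either*
$$m=0,\qquad\alpha=0,\qquad\beta=\eta,$$
*or*
$$m=1,\qquad\alpha=\eta+\frac{\ell_0\eta^2}2<\frac1{\ell_0},\qquad\beta=\frac{\ell_0(\eta^2+\alpha^2)}{2(1-\ell_0\alpha)}.$$
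*Assume (2.3) and $\overline U(x_0,r)\subseteq\mathcal D$. Then the iterates of (NCTM) are well defined, stay in $\overline U(x_0,r)$, and converge to a solution $x^*\in\overline U(x_0,u^*)$ of (1.1). The operator $F'(x^*)$ is invertible, and $x^*$ is the only solution in $U(x_0,2/\ell_0-u^*)\cap\mathcal D$. For all $n\ge0$,*
$$
\begin{aligned}
\|x_{m+n}-x^*\|&\le u^*-u_n+\nu_n,\\
\|y_{m+n}-x^*\|&\le u^*-u_{n+1}+e_n,\\
\|y_{m+n}-x_{m+n}\|&\le\delta_n.
\end{aligned} \tag{2.8}
$$

*(b) In particular, if*
$$\ell\eta<h^*\qquad\text{and}\qquad\overline U(x_0,\eta/h^*)\subseteq\mathcal D,$$
*then these conclusions hold with $m=0$, and $\|x_n-x^*\|\le\frac2\ell(\ell\eta/h^*)^{2^n}$.*

**Proof.** Part (b) follows from (a) and Lemma 2.1, so we prove (a). Replacing $F$ by $\Gamma_0F$ does not change the iterates, so assume $F'(x_0)=I$. For $x,y\in\mathcal D$,
$$\|F(y)-F(x)-F'(x)(y-x)\|\le\frac\ell2\|y-x\|^2, \tag{2.9}$$
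and $\ell$ may be replaced by $\ell_0$ if $x=x_0$. Consequently, whenever $x_n,y_n\in\mathcal D$,
$$\|b_n\|\le\frac\ell2\|y_n-x_n\|^2, \tag{2.10}$$
again with $\ell_0$ if $n=0$. For $p=0$ this follows from $\|F''(x)\|\le\ell$ and $\|F''(x_0)\|\le\ell_0$. By (2.6) and the Banach lemma, $F'(x)$ is invertible on $\overline U(x_0,r)$, and
$$\|F'(x)^{-1}\|\le(1-\ell_0\|x-x_0\|)^{-1}. \tag{2.11}$$

*The starting values.* We claim that $\|x_m-x_0\|\le\alpha$ and $\|y_m-x_m\|\le\beta$. This is clear for $m=0$. Let $m=1$. Since $\eta\le\alpha\le r$, we have $y_0\in\mathcal D$, and (2.10) gives $\|x_1-x_0\|\le\alpha$. From $F(x_0)+x_1-x_0=-b_0$ and (2.9) we get $\|F(x_1)\|\le\ell_0(\eta^2+\alpha^2)/2$. The claim follows from (2.11).

*The Newton sequence.* Let $v_0=x_m$ and $v_{n+1}=v_n-F'(v_n)^{-1}F(v_n)$. By (2.9), $\|F(v_{n+1})\|\le\frac\ell2\|v_{n+1}-v_n\|^2$. With (2.1) and (2.11), induction gives
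$$\|v_n-x_0\|\le u_n,\qquad\|v_{n+1}-v_n\|\le a_n.$$
Thus $v_n$ converges to a zero $x^*\in\overline U(x_0,u^*)$ of $F$, with $\|v_n-x^*\|\le u^*-u_n$. Since $u^*\le r$, the operator $F'(x^*)$ is invertible.

*The comparison.* We show by induction that $x_{m+n}$ is defined and
$$\|x_{m+n}-v_n\|\le\nu_n. \tag{2.12}$$
This holds for $n=0$. Assume it for $n$, and write $x=x_{m+n}$. Then $\|x-x_0\|\le t_n\le r$, so $y=y_{m+n}$ is defined and $\|F'(x)^{-1}\|\le1/\gamma_n$. The equations
$$F(x)+F'(x)(y-x)=0,\qquad F(v_n)+F'(v_n)(v_{n+1}-v_n)=0$$
give
$$
\begin{aligned}
F'(x)(y-v_{n+1})={}&F(v_n)-F(x)-F'(x)(v_n-x)\\
&+(F'(v_n)-F'(x))(v_{n+1}-v_n).
\end{aligned} \tag{2.13}
$$
The right side has norm at most $\ell\nu_n^2/2+\ell\nu_na_n$. Therefore
$$\|y-v_{n+1}\|\le e_n,\qquad\|y-x\|\le e_n+a_n+\nu_n=\delta_n. \tag{2.14}$$
Since $\|y-x_0\|\le u_{n+1}+e_n\le t_{n+1}$, both $y$ and $z_{m+n}$ lie in $\overline U(x_0,r)$. By (1.2) and (2.10), $\|x_{m+n+1}-y\|\le\omega_n$. Together with (2.14), this proves (2.12) for $n+1$.

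Estimates (2.8) follow from (2.12) and (2.14). They imply convergence, because $e_n\le\nu_{n+1}\to0$.

*Uniqueness.* We argue as in [1]. If $y^*\in U(x_0,2/\ell_0-u^*)\cap\mathcal D$ is a solution, put $B=\int_0^1F'(x^*+s(y^*-x^*))\,ds$. Then
$$\|I-B\|\le\frac{\ell_0}2\big(u^*+\|y^*-x_0\|\big)<1,\qquad B(y^*-x^*)=0.$$
Hence $y^*=x^*$. $\square$

*Remark 2.3.* We relate Theorem 2.2 to [3, Theorem 2.2]. With the values $\alpha,\beta$ for $m=1$, the majorizing sequences of [3] can be written as $T_1=\alpha$, $\Delta_1=\beta$,
$$\Omega_n=\frac{\ell\Delta_n^2}{2(1-\ell_0T_n)},\quad T_{n+1}=T_n+\Delta_n+\Omega_n,\quad\Delta_{n+1}=\frac{\ell\big(\Delta_n^2+(\Delta_n+\Omega_n)^2\big)}{2(1-\ell_0T_{n+1})}.$$
Besides (2.5)–(2.7), that theorem assumes that $T_n$ increases to some $r_0<1/\ell_0$ with $\overline U(x_0,r_0)\subseteq\mathcal D$. It bounds the errors of $x_n$ and $y_n$ by $r_0-T_n$ and $r_0-T_n-\Delta_n$.

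**Case 1.** *Arbitrary $\ell_0\le\ell$.* We show that these hypotheses imply ours with $m=1$, and that our bounds are at least as tight.

Induction in (2.1) alone gives $u_n\le T_{n+1}$ and $a_n\le\Delta_{n+1}\to0$. It follows that $a_{n+1}\le a_n$. Indeed, once the ratio $\ell a_n/(2(1-\ell_0u_{n+1}))$ of consecutive terms exceeds $1$, it does so for all later $n$.

Now suppose that $t_n\le T_{n+1}$ and $\delta_n\le\Delta_{n+1}$, as is true for $n=0$. Then $\omega_n\le\Omega_{n+1}$ and $t_{n+1}\le t_n+\delta_n+\omega_n\le T_{n+2}$. Using $\gamma_{n+1}a_{n+1}\le\ell a_n^2/2$ and $\gamma_{n+1}\le\gamma_n+\ell\nu_n$, we find
$$
\begin{aligned}
\gamma_{n+1}\delta_{n+1}&\le\frac\ell2a_n^2+(\gamma_n+\ell\nu_n)\nu_{n+1}+\frac\ell2\nu_{n+1}(2a_n+\nu_{n+1})\\
&=\frac\ell2\big(\delta_n^2+(a_n+\nu_n+\nu_{n+1})^2\big)=\frac\ell2\big(\delta_n^2+(\delta_n+\omega_n)^2\big).
\end{aligned}
$$
Thus $\delta_{n+1}\le\Delta_{n+2}$, which completes the induction. So $r\le r_0$ and $\nu_n\le\delta_n\to0$, and (2.3) holds. Finally,
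$$u^*-u_n+\nu_n\le\sum_{j\ge n}\delta_j\le r_0-T_{n+1},$$
and, since $e_n\le\nu_{n+1}$,
$$u^*-u_{n+1}+e_n\le r_0-T_{n+2}\le r_0-T_{n+1}-\Delta_{n+1}.$$

**Case 2.** *$\ell_0=\ell$.* The criterion of [3] and [5] is $\ell\eta<0.3266\ldots$. Ours is $\ell\eta<0.433\ldots$, and it uses the same information about $F$.

**Case 3.** *Order of convergence.* Since $F'(x^*)$ is invertible, the local result of [5] quoted in [3, Theorem 2.2(b)] applies unchanged. For sufficiently smooth $F$ and $p\in(0,1]$, the order is at least three.

## 3. SHARPNESS OF THE ANALYSIS FOR (NCTM)

By a *test problem for $h$* we mean a $C^\infty$ operator $F$ from a finite-dimensional normed space into itself that satisfies (2.5)–(2.7) on the whole space, with $x_0=0$, $\ell_0=\ell=1$ and $\eta=h$.

**Theorem 3.1.**

*(a) For every $h>h^*$ there are a test problem, an integer $N$ and a number $p_1>0$ such that, for all $p\in[0,p_1]$, (NCTM) reaches a point $x_N$ at which $F(x_N)\ne0$ and $F'(x_N)$ is singular.*

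*(b) For every $0<h<h^*$, $N\ge1$ and $\varepsilon_0>0$ there are a test problem and a number $p_1>0$ such that, for all $p\in[0,p_1]$ and $n<N$, the two sides of each estimate in (2.8), with $m=0$, differ by less than $\varepsilon_0$.*

The grading used below was suggested by the correspondence between Newton iterates and derivation trees of bounded dimension, due to Esparza, Kiefer and Luttenberger [4]. The logarithmic cut-off is a standard device.

**Proof.** *Choice of parameters.* We choose a number $g\in(0,h)$ and an integer $M>N$.

For (a), take $h_1\in(h^*,h)$, and let $N$ be the first index with $t_N(h_1)\ge1$. By monotonicity, $t_n<1$ on $[0,h_1]$ for $n<N$. So $t_N$ is continuous there, and $t_N(0)=0$. Choose $g\in(0,h_1]$ with $t_N(g)=1$, and let $M=N+1$.

For (b), let $g\in(0,h)$ and $M>N$ be arbitrary for now.

All scalar sequences below are evaluated at $g$, unless another argument is shown.

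*A quadratic operator.* Let $\mathcal X=\mathbb R^{2M}$ have basis $f_1,w_1,\dots,f_M,w_M$. Its norm is the sum of the absolute values of the coordinates. Put $w_0=f_{M+1}=w_{M+1}=0$. Define a symmetric bilinear product, for $1\le i<j\le M$, by
$$f_i\cdot f_j=f_j,\qquad f_i\cdot w_j=w_i\cdot f_j=w_i\cdot w_j=w_j,$$
and, for $1\le j\le M$, by
$$f_j\cdot f_j=f_{j+1},\qquad w_j\cdot w_j=-w_{j+1},\qquad f_j\cdot w_j=0.$$
Products of basis vectors have norm at most $1$, so $\|x\cdot y\|\le\|x\|\|y\|$. Set
$$P(x)=x-gf_1-\tfrac12\,x\cdot x,\qquad v_n=\sum_{j=1}^na_{j-1}f_j,\qquad\xi_n=v_n+\nu_nw_n.$$
Then $P'(x)\zeta=\zeta-x\cdot\zeta$, $\xi_0=0$ and $\|\xi_n\|=t_n$. For $n<M$,
$$P'(v_n)f_{n+1}=(1-u_n)f_{n+1},\qquad P'(\xi_n)w_{n+1}=(1-t_n)w_{n+1}. \tag{3.1}$$
By (2.1), (3.1) and induction,
$$P(v_n)+P'(v_n)(v_{n+1}-v_n)=0,\qquad P(v_{n+1})=-\tfrac12a_n^2f_{n+2}.$$
We use these identities for $n<N$ in case (a), and for $n<M$ in case (b), where they give $P(v_M)=0$.

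Let $n<N$. Since $t_n<1$, the operator $P'(\xi_n)$ is invertible. Put $d_n=-P'(\xi_n)^{-1}P(\xi_n)$. Identity (2.13), applied to $P$, gives
$$P'(\xi_n)(\xi_n+d_n-v_{n+1})=-\tfrac12\nu_n^2\,w_n\cdot w_n+\nu_na_n\,w_n\cdot f_{n+1}=\big(\tfrac12\nu_n^2+\nu_na_n\big)w_{n+1}.$$
By (3.1),
$$\xi_n+d_n=v_{n+1}+e_nw_{n+1},\qquad d_n=a_nf_{n+1}+e_nw_{n+1}-\nu_nw_n. \tag{3.2}$$
In particular, $\|d_n\|=\delta_n$. Choose a linear functional $\tau_n$ of norm $1$ with $\tau_n(d_n)=\delta_n$.

*Changing the second derivative near the points $\xi_n$.* Let $|\cdot|$ be the Euclidean norm. The points $\xi_0,\dots,\xi_N$, together with $v_M$ in case (b), are distinct. Choose $\rho>0$ so that the closed Euclidean balls of radius $\rho$ about them are disjoint.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\varepsilon\le1$ put
$$\chi(\zeta)=\psi\big(\varepsilon\log(|\zeta|/\rho)\big),\qquad\chi(0)=1.$$
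The function $\chi$ is smooth, equals $1$ near $0$, and vanishes for $|\zeta|\ge\rho$. Its first and second derivatives are $O(\varepsilon/|\zeta|)$ and $O(\varepsilon/|\zeta|^2)$, uniformly in $\varepsilon$. Define
$$Q_n(\zeta)=\tfrac12\,\zeta\cdot\zeta-\tfrac12\tau_n(\zeta)^2w_{n+1},\qquad G(x)=P(x)+\sum_{n<N}(\chi Q_n)(x-\xi_n).$$
We have $Q_n(\zeta)=O(|\zeta|^2)$ and $Q_n'(\zeta)=O(|\zeta|)$. In the ball about $\xi_n$, $n<N$, the product rule therefore gives
$$G''(x)(\zeta,\zeta')=-(1-\chi)\,\zeta\cdot\zeta'-\chi\,\tau_n(\zeta)\tau_n(\zeta')w_{n+1}+E(\zeta,\zeta'),$$
where $\chi=\chi(x-\xi_n)$ and $\|E\|\le C\varepsilon$. The constant $C$ depends only on $M$ and $\psi$. The first two terms form a convex combination of bilinear maps of norm at most $1$. Outside these balls $G=P$. Hence
$$\|G''(x)\|\le\lambda:=1+C\varepsilon\qquad(x\in\mathcal X).$$
Fix $\varepsilon$ so small that $\lambda g\le h$.

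*The iterates.* At $\xi_0,\dots,\xi_N$ we have $G=P$ and $G'=P'$. For $n<N$ and small $\zeta$,
$$G(\xi_n+\zeta)=P(\xi_n)+P'(\xi_n)\zeta-\tfrac12\tau_n(\zeta)^2w_{n+1}.$$
So there is $p_1>0$ such that, for $p\in[0,p_1]$ and $n<N$, the step of (NCTM) for $G$ from $\xi_n$ has $b_n=-\frac12\delta_n^2w_{n+1}$. By (1.2), (3.1) and (3.2), this step leads to
$$v_{n+1}+(e_n+\omega_n)w_{n+1}=\xi_{n+1}.$$

Let $F(x)=\lambda G(x/\lambda)$. Then $F'(0)=I$, $\|F(0)\|=\lambda g\le h$ and $\|F''\|\le1$. Thus $F$ is a test problem for $h$, and its iterates are
$$x_n=\lambda\xi_n\quad(n\le N),\qquad y_n=\lambda(\xi_n+d_n)\quad(n<N).$$

In case (a), (3.1) and $t_N=1$ give $F'(x_N)w_{N+1}=0$. The $w_N$-coordinate of $F(x_N)$ is $\lambda\nu_N(1-u_{N-1})>0$. This proves (a).

In case (b), $\lambda v_M$ is a zero of $F$. By (2.4), its norm is at most $\lambda g/h^*<1$, so it equals $x^*$ by the uniqueness in Theorem 2.2. For $n<N$, the left sides of (2.8) are therefore $\lambda\ge1$ times
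$$u_M-u_n+\nu_n,\qquad u_M-u_{n+1}+e_n,\qquad\delta_n,$$
all evaluated at $g$. First choose $M$ with $u^*(h)-u_M(h)<\varepsilon_0/2$. Then choose $g$ so close to $h$ that these finitely many quantities are within $\varepsilon_0/2$ of their values at $h$. This proves (b). $\square$

*Remark 3.2.* For $h^*<h\le1/2$, Newton's method converges on the problem in (a), by Kantorovich's theorem. So Kantorovich's hypotheses do not guarantee convergence of Chebyshev's method, or of all members of (NCTM), even for smooth operators in finite dimensions.

## 4. SEMILOCAL CONVERGENCE FOR A FIXED PARAMETER

Theorem 3.1 uses small values of $p$. For $p$ near $1$ one can go beyond $h^*$. We follow Kantorovich's scheme of reproducing the hypotheses at each iterate [8], with a sharper estimate of the residual.

**Theorem 4.1.** *Let $p\in(0,1]$ and $\kappa=(1-p)/(1+p)$. Let $H\in(0,1/2]$ satisfy one of the following:*

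*(i) $H\big(\kappa+\frac H2+\frac{H^2}8\big)\le\big(1-H-\frac{H^2}2\big)^2$;*

*(ii) $\mathcal X$ is a Hilbert space, $p\ge0.85$, and $H=1/2$.*

*Assume (2.5), (2.7), $\ell\eta\le H$ and $\overline U(x_0,\eta/H)\subseteq\mathcal D$. Then (NCTM) is well defined, stays in this ball, and converges to a solution $x^*$ of (1.1). Moreover,*
$$\|x_n-x^*\|\le\frac{\|y_n-x_n\|}H\le\Big(1-H+\frac{H^2}2\Big)^n\frac\eta H .$$

**Proof.** If $F'(x)$ is invertible, put $R(x)=\|F'(x)^{-1}F(x)\|/H$. Call such a point *good* if $\overline U(x,R(x))\subseteq\mathcal D$ and $F'(x)^{-1}F'$ has Lipschitz constant at most $1/R(x)$ on this ball. The point $x_0$ is good. If $R(x)=0$, the iteration stays at the solution $x$.

Let $x$ be good with $R=R(x)>0$, and let $x_+$ be the next iterate. Pass to the operator $\zeta\mapsto R^{-1}F'(x)^{-1}F(x+R\zeta)$. We may then assume that $x=0$, $R=1$, $F'(0)=I$, and $F'$ is $1$-Lipschitz on the closed unit ball. By (1.2), $x_+=d+c$, where
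$$d=-F(0),\quad\|d\|=H,\qquad c=-p^{-2}\big(F(pd)-F(0)-pd\big),\quad\|c\|\le H^2/2.$$
It suffices to prove
$$\|F(x_+)\|\le H(1-\|x_+\|)^2. \tag{4.1}$$
Indeed, $\|F'(x_+)^{-1}\|\le(1-\|x_+\|)^{-1}$, so (4.1) gives
$$R(x_+)\le1-\|x_+\|\le1-H+H^2/2.$$
Thus $x_+$ is good, and its ball lies in that of $x$. By induction, the balls $\overline U(x_n,R(x_n))$ are nested and shrink to a point $x^*$ at the stated rate. Since $F(x_n)=-F'(x_n)(y_n-x_n)\to0$, this point is a solution.

To prove (4.1), let
$$K(s)=1-s-p^{-2}\max\{p-s,0\},\qquad0\le s\le1.$$
This piecewise linear function is at least $1-1/p$. For $p<1$ it changes sign at $s=p/(1+p)$. Direct integration gives
$$\int_0^1K=0,\qquad\int_0^1|K|=\kappa,\qquad\int_0^1K^2=\frac{(1-p)^2}{3p}.$$

For a functional $\varphi$ of norm $1$, let $A(s)$ be the restriction of $\varphi\circ(F'(sd)-I)$ to the span of $c$ and $d$. The function $A$ is $H$-Lipschitz with values in a finite-dimensional space, and $A(0)=0$. Integration by parts gives
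$$
\begin{aligned}
\varphi\big(F(d)+F'(d)c\big)&=\int_0^1A(s)[d]\,ds-p^{-2}\int_0^pA(s)[d]\,ds+A(1)[c]\\
&=\int_0^1A'(s)\big[K(s)d+c\big]\,ds.
\end{aligned}
$$
Taking the supremum over $\varphi$ and adding the Taylor remainder $\|c\|^2/2$, we obtain
$$\|F(x_+)\|\le H\int_0^1\|K(s)d+c\|\,ds+\frac{H^4}8. \tag{4.2}$$

In case (i), the right side is at most $H^2(\kappa+H/2+H^2/8)$. Since $\|x_+\|\le H+H^2/2$, inequality (4.1) follows.

In case (ii), $\|d\|=1/2$ and $\|c\|\le1/8$. Put
$$\sigma=1-16\langle d,c\rangle\in[0,2],\qquad q=1+4K\ge5-4/p>0.$$
Then $64\|Kd+c\|^2\le q^2-8K\sigma$. By the arithmetic–geometric mean inequality,
$$8\|Kd+c\|\le q-\frac{4K\sigma}q=q-4K\sigma+\frac{16K^2\sigma}q.$$
For $p\ge0.85$,
$$\int_0^1\frac{16K^2}q\le\frac{16(1-p)^2}{3(5p-4)}\le0.48.$$
So (4.2) gives $\|F(x_+)\|\le\frac9{128}+\frac{3\sigma}{100}$. On the other hand,
$$\|x_+\|^2\le\frac{25}{64}-\frac\sigma8\le\Big(\frac58-\frac\sigma{10}\Big)^2,$$
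whence $\frac12(1-\|x_+\|)^2\ge\frac9{128}+\frac{3\sigma}{80}$. This proves (4.1). $\square$

*Remark 4.2.* In any Banach space, (i) allows $H=0.46$ for $p\ge0.75$ and $H=0.485$ for $p\ge0.9$. For $p=1$ it gives $H=1/2$, the known constant of the two-step Newton method [10]. The constant in (ii) is optimal, because $\ell t^2/2-t+\eta$ has no real zero when $\ell\eta>1/2$.

## CONCLUSION

For Banach space operators with a Lipschitz derivative, the best bound on $\ell\eta$ that serves all members of (NCTM) is $h^*=0.433\ldots$. It is also the best bound for Chebyshev's method when only a bound on the second derivative is available. Theorem 2.2 contains the semilocal theorem of [3] and uses the same data. For $\ell_0=\ell$, its error bounds with $m=0$ are optimal uniformly in $p$. In Hilbert space, the members with $p\ge0.85$ converge under Kantorovich's condition $\ell\eta\le1/2$, provided that $\overline U(x_0,2\eta)\subseteq\mathcal D$.

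We have not treated the single value $\ell\eta=h^*$ for all $p$. Nor do we claim optimality for $\ell_0<\ell$, or for a fixed $p\in(0,1)$ in general Banach spaces.
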